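# ADAPTIVE NEGATIVE INERTIA ACCELERATES THE SELF-ADAPTIVE METHOD FOR SPLIT MINIMIZATION PROBLEMS TO A NEARLY OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative inertia and its correction terms only form convex combinations of earlier iterates, whereas Nesterov's acceleration extrapolates. We show that convex combinations suffice when the stepsize is self-adaptive. We consider solvable split variational inclusions whose operators are subdifferentials, treat both inclusions in one simultaneous step, and choose the coefficients adaptively, using function values. A multi-step method that stores logarithmically many points and does not know the operator norm reaches residual $\varepsilon$ after $O(\varepsilon^{-1}\log^{19}(1/\varepsilon))$ evaluations. This improves the usual $O(\varepsilon^{-2})$ and is optimal for such methods up to the logarithmic factor. For split feasibility, one inertial term and two correction terms, with independent coefficients and exact line searches, already give residual $O(N^{-3/4})$ after $N$ steps. Both results extend to smooth convex minimization with Polyak's stepsize. No averaging improves the worst-case order $N^{-1/2}$ if the stepsizes lie in the classical range, if the constraint is imposed by a separate projection, or if the operators are merely maximal monotone.

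**Keywords.** Correction term; Mann iteration; Negative inertia; Polyak stepsize; Split feasibility problem.

**2020 MSC.** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

Many inverse problems impose one condition on an unknown and another on its image under a linear operator. A common model is the split variational inclusion problem (SVIP) [8, 22]: find $x\in H_1$ such that
$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).\tag{1.1}$$
Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $B_1,B_2$ are maximal monotone. Subdifferentials give the split minimization problem. Normal cones of closed convex sets give the split feasibility problem (SFP) of Censor and Elfving [9]: find $x\in C$ with $Ax\in Q$. We always assume that a solution exists, and we write $J_\beta^B=(I+\beta B)^{-1}$.

In 2002, Byrne [7] introduced the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$
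In 2012, López et al. [19] removed the need to know $\|A\|$ with the self-adaptive stepsize
$$\gamma_n=\rho_n\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\qquad \rho_n\in(0,2),$$
a form of Polyak's rule [29].

Recently, Izuchukwu et al. [15] added one inertial term and two correction terms to the proximal point algorithm. Their step is taken from the point
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta_n(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta_n'(w_{n-2}-x_{n-1}),\tag{1.2}$$
with constant $\alpha_n\ge0$ and $\delta_n=\delta_n'=\delta$.

In 2025, Kesornprom, Suantai and Cholamjiak [16] used (1.2) for the SVIP, followed by two self-adaptive steps and a resolvent of $B_1$. They took $\delta\in[0,1)$ and *negative* inertia $\alpha_n\in(-1,0]$. They reported acceleration in experiments but gave no rate. Formula (1.2) can be rewritten as
$$w_n=(1+\alpha_n)\big[(1-\delta_n)x_n+\delta_nw_{n-1}\big]-\alpha_n\big[(1-\delta_n')x_{n-1}+\delta'_nw_{n-2}\big],$$
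which for their parameters is a convex combination. This raises the question whether a self-adaptive method can be accelerated without extrapolation.

To state it precisely, fix $\beta>0$ and $\rho\in(0,2)$. Treating the two conditions simultaneously, as in [10], put
$$\begin{gathered}r(x)^2=\|(I-J_\beta^{B_1})x\|^2+\|(I-J_\beta^{B_2})Ax\|^2,\\ F(x)=(I-J_\beta^{B_1})x+A^*(I-J_\beta^{B_2})Ax,\qquad Tx=x-\rho\frac{r(x)^2}{\|F(x)\|^2}F(x).\end{gathered}\tag{1.3}$$
For $B_1=0$, the map $T$ is the self-adaptive step of [16]. An *averaging method* is a process
$$x_{n+1}=Tw_n,\qquad w_n\in\operatorname{conv}\{x_0,\dots,x_n\}.\tag{1.4}$$
This is Mann's mean value process [11, 20], with adaptive weights allowed. Equivalently, it is multi-step negative inertia:
$$w_n=x_n+\sum_{j=1}^n\alpha_{n,j}(x_j-x_{j-1}),\qquad 0\ge\alpha_{n,1}\ge\dots\ge\alpha_{n,n}\ge-1 .$$

The standard guarantee for $N$ self-adaptive steps is a best residual of order $N^{-1/2}$; compare [13]. Nesterov's method [24] gives $N^{-1}$. Several other results are close to our question. Polyak steps have been combined with positive momentum in [3, 12]. For $m$-strongly convex functions, Nesterov's scheme and geometric descent [6] can be written with convex combinations, but they use the stepsize $1/m$, which can exceed Polyak's by the condition number. Long steps without momentum give objective error $O(N^{-1.27})$ [2]; see [30] for adaptive long steps. Halpern averaging gives $\|F\|=O(N^{-1})$ [18], which only implies $r=O(N^{-1/2})$. Pierra's centering [28] is an early practical use of averaging with self-adaptive steps. We know of no nearly optimal guarantee for (1.4) on general convex problems.

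Our contributions are as follows.

- For split minimization with computable function values, an averaging method reaches $r\le\varepsilon$ in $O(\varepsilon^{-1}\log^{19}(1/\varepsilon))$ evaluations (Theorem 3.6). All evaluations are counted, including those used to choose the weights, and all are made inside the convex hull in (1.4).
- For the SFP, the short recursion (1.2) with $x_{n+1}=Tw_n$ converges weakly, with $r=O(N^{-3/4})$ along every second iterate (Theorem 3.2). Here $\alpha_n\in[-1,0]$ and $\delta_n,\delta_n'\in[0,1]$ vary independently, and exact line searches are used.
- We show that acceleration fails with classical stepsizes, with a separate projection step, or for general monotone operators (Section 4).

The proofs borrow several ideas. Low-dimensional searches that control a sum of gradients go back to Nemirovski [23]; see also [6, 25]. Accelerating inexact proximal steps is the theme of [21]. Increasing penalties were used to make gradients small in [1, 17]. The new difficulty is that a long step is permitted only at a point whose gradient is already small.

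## 2. Preliminaries and lemmas

Let $H$ be a real Hilbert space. For a nonempty closed convex set $K$, let $d_K$ be the distance function and $P_K$ the projection. The function $\frac12d_K^2$ is convex, its gradient $I-P_K$ is nonexpansive, and $\langle x-P_Kx,x-v\rangle\ge0$ for $v\in K$ [4]. If $\nabla\varphi$ is $L$-Lipschitz, then
$$\varphi(x-t\nabla\varphi(x))\le\varphi(x)-\tfrac t2\|\nabla\varphi(x)\|^2\qquad(0\le t\le1/L).\tag{2.1}$$

We work under two assumptions, which are verified for split minimization in Section 5.

(I) The function $f:H\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $\Omega=\operatorname{argmin}f\neq\emptyset$. We write $f^*=\min f$.

(II) The residual $r:H\to[0,\infty)$ satisfies $\|\nabla f(x)\|^2/L\le r(x)^2\le2(f(x)-f^*)$.

Put $Tx=x$ on $\Omega$. Elsewhere put
$$\gamma(x)=\frac{r(x)^2}{\|\nabla f(x)\|^2}\ge\frac1L,\qquad Tx=x-\rho\gamma(x)\nabla f(x).$$
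If $\rho>1/2$, the step with parameter $1/2$ is a convex combination of $x$ and $Tx$. Using it preserves both (1.4) and the form (1.2). **We therefore assume $\rho\le1/2$ in Sections 2 and 3.** In these sections, the constant $c$ and the constants in $O(\cdot)$ depend only on $\rho$.

An *evaluation* at $w$ returns $f(w)$, $\nabla f(w)$ and $r(w)$, and hence $Tw$. A point is *available* if it lies in the convex hull of $x_0$ and the points $Tw$ obtained so far. An algorithm that evaluates only available points is an averaging method. Set $x^*=P_\Omega x_0$ and $R=\|x_0-x^*\|$.

**Lemma 2.1.** *For $x\in H$ and $\bar x\in\Omega$, we have $\langle x-Tx,x-\bar x\rangle\ge\|x-Tx\|^2$. In particular, $\|Tx-\bar x\|\le\|x-\bar x\|$. Every available point $x$ satisfies $\|x-x^*\|\le R$ and*
$$\tfrac12r(x)^2\le f(x)-f^*\le\min\{R\|\nabla f(x)\|,\ \tfrac12LR^2\}.\tag{2.2}$$

*Proof.* Let $x\notin\Omega$. Convexity and (II) give
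$$\langle x-Tx,x-\bar x\rangle\ge\tfrac12\rho\gamma(x)r(x)^2\ge\rho^2\gamma(x)r(x)^2=\|x-Tx\|^2 .$$
Hence $T$ maps each ball centered in $\Omega$ into itself. The remaining claims follow from (I) and (II). □

**Lemma 2.2.** *Let $\varphi$ be convex with $L'$-Lipschitz gradient. Let $K$ be the convex hull of $s$ points, with diameter at most $2R$ and $\max_K\varphi-\min_K\varphi\le L'R^2$. Given $y\in K$ and $\tau>0$, one can find $p\in K$ such that*
$$\varphi(p)\le\varphi(y),\qquad\langle\nabla\varphi(p),v-p\rangle\ge-\tau\quad(v\in K),\tag{2.3}$$
*using $O(s\log(2+L'R^2/\tau))$ evaluations of $\varphi$ and $\nabla\varphi$ in $K$. Neither $L'$ nor $R$ need be known.*

*Proof.* For $s=1$, take $p=y$. Otherwise apply the center of gravity method on the simplex of weights. By [5, Theorem 2.1], the best of its first $j$ values exceeds $\min_K\varphi$ by at most $L'R^2(1-1/e)^{j/(s-1)}$. Let $p$ be the best point so far, including $y$. Stop when (2.3) holds, which can be checked at the $s$ given points.

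Put $t=\min\{1,\tau/(4L'R^2)\}$. If (2.3) fails at $v$, then
$$\varphi(p+t(v-p))<\varphi(p)-t\tau+2L'R^2t^2\le\varphi(p)-t\tau/2 .$$
Thus the method has stopped once its error is at most $t\tau/2$. □

**Lemma 2.3** (Opial [26]). *If $\lim_k\|y_k-\bar x\|$ exists for every $\bar x\in\Omega$, and all weak cluster points of $\{y_k\}$ lie in $\Omega$, then $\{y_k\}$ converges weakly to a point of $\Omega$.*

## 3. Main results

Assumptions (I) and (II) hold throughout this section.

### 3.1. One inertial term and two correction terms

**Algorithm 3.1.** *Set $y_1=z_1=x_0$ and $\theta_k=1/(2\sqrt k)$. For $k\ge1$, compute*
$$\begin{aligned}
z_{k+1}&=(1-\theta_k)z_k+\theta_kTy_k,\\
y_k^+&\in\operatorname{argmin}\{f(y):y=(1-t)y_k+tTy_k,\ 0\le t\le\theta_k\},\\
y_{k+1}&\in\operatorname{argmin}\{f(y):y=(1-\sigma)y_k^++\sigma z_{k+1},\ 0\le\sigma\le1\}.
\end{aligned}$$

Let $t_k,\sigma_k$ be the minimizing parameters. Put $w_{2k-1}=z_k$, $w_{2k}=y_k$ and $x_{n+1}=Tw_n$. Then Algorithm 3.1 is (1.2) with
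$$(\alpha_n,\delta_n,\delta_n')=\begin{cases}(\theta_k-1,\ 0,\ 1),&n=2k+1,\\(\sigma_k-1,\ 1,\ 1-t_k),&n=2k+2.\end{cases}$$
The points $Tz_k$ receive weight zero and need not be computed.

**Theorem 3.2.** *Suppose that $r^2=2(f-f^*)$. Then Algorithm 3.1 satisfies*
$$r(y_k)\le c\sqrt L\,R\,k^{-3/4}\qquad(k\ge1),$$
*and $\{y_k\}$ and $\{z_k\}$ converge weakly to the same point of $\Omega$.*

*Proof.* Put $s_k=y_k-Ty_k$, $v_k=z_k-y_k$ and $\Delta_k=f(y_k)-f^*$. The sequence $\{\Delta_k\}$ is nonincreasing. Lemma 2.1 gives $\|s_k\|\le R$ and $\|v_k\|\le2R$. The second line search and $v_1=0$ give $\langle s_k,v_k\rangle\ge0$. Since
$$\|v_{k+1}\|\le\|z_{k+1}-y_k^+\|=\|(1-\theta_k)v_k-(\theta_k-t_k)s_k\|,$$
we obtain
$$\|v_{k+1}\|^2\le(1-\theta_k)\|v_k\|^2+\theta_k^2\|s_k\|^2.\tag{3.1}$$
Consequently,
$$\|v_k\|^2\le4\theta_kR^2.\tag{3.2}$$
Indeed, this is clear for $k\le2$. For $k\ge2$ we have $\theta_k\le3/8$, and the induction step follows from
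$$4\theta_k(1-\theta_k)+\theta_k^2\le4\theta_k(1-2\theta_k^2)\le4\theta_{k+1}.$$

Next, $z_{k+1}=z_k-\theta_k(v_k+s_k)$, and $\langle s_k,z_k-x^*\rangle\ge\|s_k\|^2$ by Lemma 2.1. Also $\theta_k\|v_k+s_k\|^2\le2R\|v_k\|+\|s_k\|^2$. Hence
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\theta_k\|s_k\|^2+4R\theta_k\|v_k\|.\tag{3.3}$$

Fix $N\ge1$, let all sums run over $N\le k<2N$, and put $X=\sum\theta_k\|s_k\|^2$. By (3.1) and (3.2),
$$\sum\theta_k\|v_k\|^2\le\theta_N(4R^2+X).$$
Sum (3.3) and apply the Cauchy–Schwarz inequality, using $\sum\theta_k\le N\theta_N$ and $N\theta_N^2=1/4$. This gives $X\le R^2+2R\sqrt{4R^2+X}$, so $X\le8R^2$. Since $\theta_k\ge1/(3\sqrt N)$, at least $N/2$ of the indices satisfy $\|s_k\|^2\le48R^2/\sqrt N$.

We may assume $\Delta_{2N}>0$. Then $\|s_k\|=2\rho\Delta_k/\|\nabla f(y_k)\|$. At the indices just found, the first line search and (2.1) give
$$\Delta_k-\Delta_{k+1}\ge\min\Big\{\frac{\|\nabla f(y_k)\|^2}{2L},\ \rho\theta_k\Delta_k\Big\}\ge\min\Big\{\frac{\rho^2\sqrt N\,\Delta_k^2}{24LR^2},\ \frac{\rho\Delta_k}{3\sqrt N}\Big\}.$$
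One of the last two terms is the minimum at least $N/4$ times. In the first case we sum the increments of $1/\Delta_k$, and in the second we multiply the contraction factors. Thus
$$\Delta_{2N}\le LR^2\max\Big\{\frac{96}{\rho^2N^{3/2}},\ \frac12e^{-\rho\sqrt N/12}\Big\}.$$
Together with monotonicity and (2.2), this proves the rate.

For each $\bar x\in\Omega$, the sequence $\max\{\|y_k-\bar x\|,\|z_k-\bar x\|\}$ is nonincreasing by Lemma 2.1. Since $v_k\to0$, the limit of $\|y_k-\bar x\|$ exists. All weak cluster points minimize $f$, so Lemma 2.3 completes the proof. □

### 3.2. Multi-step negative inertia

A gradient step with stepsize $\lambda$ is available from $p$ when $\lambda\le\rho\gamma(p)$. For large $\lambda$, this requires a small gradient. We construct such points recursively. Each level averages long steps taken from the outputs of a lower level. When a long step is unavailable, the gradient is large, and we show that the objective must then have decreased. This limits the number of failures.

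Given $\varepsilon>0$, $\lambda>0$ and an integer $M\ge0$, define
$$\eta=\frac{\rho\varepsilon^2}{64},\qquad\lambda_i=4^i\lambda,\qquad\tau_i=2^{12(i-M)}\eta\qquad(0\le i\le M),$$
$$\pi(i)=\max\{0,\,2i-M-1\},\qquad m_i=2^{\,i-\pi(i)}\qquad(1\le i\le M).$$
Then $\pi(i)<i$, and
$$\lambda_i=m_i^2\lambda_{\pi(i)},\qquad m_i\tau_{\pi(i)}\le2\tau_{i-1},\qquad m_i^2\tau_{\pi(i)}\le\eta,\qquad m_i^2\,2^{\pi(i)}\le2^{M+1}.\tag{3.4}$$

The procedure $\mathsf P_i(\varphi,K,y)$ receives a function
$$\varphi=f+\sum_{l\in S}\frac{d_{K_l}^2}{2\lambda_l},\qquad S\subset\{i+1,\dots,M\},$$
a set $K$, and an evaluated point $y\in K$. The sets $K$ and $K_l$ are convex hulls of finitely many available points. Computing their projections needs no evaluations. The procedure returns two evaluated points $(p,q)$.

**Procedure $\mathsf P_0(\varphi,K,y)$.**

1. Find $p$ as in Lemma 2.2, with $\tau=\tau_0$. Test whether $\lambda\le\rho\gamma(p)$.
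2. Evaluate $q=p-\frac\lambda4\nabla\varphi(p)$. Test whether $\varphi(q)\le\varphi(p)-\frac\lambda8\|\nabla\varphi(p)\|^2$.
3. Return $(p,q)$.

**Procedure $\mathsf P_i(\varphi,K,y)$ for $i\ge1$.**

1. Set $\psi=\varphi+d_K^2/(2\lambda_i)$ and $u=y$.
2. Perform $2^{13}$ rounds. Each round starts with an empty list and repeats the following until the list has $m_i$ entries.
   - Let $z$ be the arithmetic mean of the list, or $z=u$ if the list is empty.
   - Compute $(p,u)\leftarrow\mathsf P_{\pi(i)}(\psi,\operatorname{conv}(K\cup\{u,z\}),u)$.
   - If $\lambda_i\le\rho\gamma(p)$, append $p-\frac{\lambda_i}4\nabla\psi(p)$ to the list and call this subcall *accepted*. Otherwise call it *rejected*.
3. Compute $(p,u^+)=\mathsf P_{i-1}(\psi,\operatorname{conv}(K\cup\{u\}),u)$.
4. Return $(p,q)$, where $q$ minimizes $\varphi$ over $\{p,u^+\}$.

**Algorithm 3.3.** *Given $x_0$ and $\varepsilon>0$, evaluate $x_0$ and return it if $r(x_0)\le\varepsilon$. Otherwise set $\hat y=x_0$, $\lambda=\rho\gamma(x_0)$ and $M=0$. Repeatedly run the trial $\mathsf P_M(f,\{\hat y\},\hat y)$. Abandon a trial as soon as one of the following events occurs, checked in this order.*

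*(a) An evaluated point $w$ has $r(w)\le\varepsilon$. Stop and return $w$.*

*(b) A test in $\mathsf P_0$ fails. Halve $\lambda$ and set $M=0$.*

*(c) An evaluated point $w$ has $f(w)\le f(\hat y)-\eta$. Set $\hat y=w$.*

*If a trial is completed, increase $M$ by one.*

This is an averaging method. Indeed, with $K_i=K$, an appended point equals
$$p+\frac{\lambda_i}{4\rho\gamma(p)}(Tp-p)+\sum_{l\in S\cup\{i\}}\frac{\lambda_i}{4\lambda_l}(P_{K_l}p-p).$$
The coefficients are nonnegative and sum to at most $\frac14+\frac13$, so the point is available. The same computation applies to $q$ in $\mathsf P_0$.

**Lemma 3.4.** *Suppose that a call $\mathsf P_i(\varphi,K,y)$ is completed and returns $(p,q)$. Let $D=\varphi(y)-\varphi(q)$ be its decrease. Then*

*(i) $\varphi(q)\le\varphi(p)\le\varphi(y)$;*

*(ii) $\langle\nabla\varphi(p),v-p\rangle\ge-\tau_0$ for all $v\in K$;*

*(iii) $\lambda_i\|\nabla\varphi(p)\|^2\le8(D+\tau_i)$.*

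*Proof.* For $i=0$, use (2.3) and the second test. Let $i\ge1$, and assume the lemma at lower levels.

The values of $\psi$ at the successive outputs of the subcalls are nonincreasing, starting from $\psi(y)=\varphi(y)$. Since $\varphi\le\psi$, the choice of $q$ gives (i), and also
$$\psi(y)-\psi(u^+)\le D,\qquad d_K(p)^2\le2\lambda_iD,\qquad d_K(u^+)^2\le2\lambda_iD.\tag{3.5}$$
For $v\in K$, property (ii) of the last subcall gives
$$\langle\nabla\varphi(p),v-p\rangle=\langle\nabla\psi(p),v-p\rangle+\lambda_i^{-1}\langle p-P_Kp,p-v\rangle\ge-\tau_0 .$$
This proves (ii).

To prove (iii), write $m=m_i$ and $\pi=\pi(i)$. By (3.5), there is a round in which $\psi(u)$ decreases by an amount $d\le2^{-13}D$. Let $p_1,\dots,p_m$ be the first outputs of its accepted subcalls. Put $g_j=\nabla\psi(p_j)$ and $G_j=g_1+\dots+g_j$. Property (iii) at level $\pi$ and (3.4) give
$$\lambda_i\sum_{j=1}^m\|g_j\|^2\le8m^2(d+m\tau_\pi).\tag{3.6}$$
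The set passed to the subcall that produced $p_{j+1}$ contains $\frac1j\sum_{l\le j}(p_l-\frac{\lambda_i}4g_l)$. By (ii) and convexity,
$$\frac{\lambda_i}4\langle g_{j+1},G_j\rangle\le j\tau_0+\sum_{l\le j}\langle g_{j+1},p_l-p_{j+1}\rangle\le j\tau_0+\sum_{l\le j}\big(\psi(p_l)-\psi(p_{j+1})\big)\le j(\tau_0+d).$$
Expanding $\|G_m\|^2$ and using (3.6), we obtain
$$\lambda_i\|G_m\|^2\le12m^2(d+m\tau_\pi).\tag{3.7}$$

Let $D'$ be the decrease of the subcall in step 3. The point $P_Ku^+$ belongs to the set passed to every subcall. Hence, for each $j$,
$$D'\le\psi(p_j)-\psi(u^+)\le\langle g_j,p_j-u^+\rangle\le\tau_0+\langle g_j,P_Ku^+-u^+\rangle .$$
Average over $j$, and use (3.5), (3.7) and $\sqrt{ab}\le a/32+8b$. Then
$$D'\le\tau_0+\sqrt{24D(d+m\tau_\pi)}\le\frac D{32}+192d+193m\tau_\pi\le\frac D{16}+386\tau_{i-1}.$$
Finally, (iii) at level $i-1$ and (3.5) yield
$$\lambda_i\|\nabla\varphi(p)\|^2\le2\lambda_i\|\nabla\psi(p)\|^2+\frac{2d_K(p)^2}{\lambda_i}\le64(D'+\tau_{i-1})+4D\le8D+64\cdot387\,\tau_{i-1}.$$
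Since $8\cdot387<2^{12}$, this proves (iii). □

**Lemma 3.5.** *A trial with parameter $M$, whether completed or abandoned, makes at most $2^M(2M+2)^{15}$ calls of $\mathsf P_0$.*

*Proof.* Record $\varphi(y)$ whenever a call begins and $\varphi(q)$ whenever a call is completed. By Lemma 3.4(i) and steps 1 and 4, the recorded values are nonincreasing in time. They start at $f(\hat y)$. They exceed $f(\hat y)-\eta$, since $\varphi\ge f$ and event (c) has not occurred. Hence the decreases of completed calls that do not overlap in time sum to at most $\eta$.

Consider a rejected subcall of a level $i$ call, with function $\psi$, first output $p$ and decrease $D$. Since $r(p)>\varepsilon$, rejection implies
$$\lambda_i\|\nabla f(p)\|^2>\rho\varepsilon^2=64\eta .$$
Moreover, $\psi(p)\le f(\hat y)<f(p)+\eta$. The indices of the penalties in $\psi$ are distinct and at least $i$, so
$$\|\nabla\psi(p)-\nabla f(p)\|^2\le\Big(\sum_l\frac{d_{K_l}(p)^2}{\lambda_l}\Big)\Big(\sum_l\frac1{\lambda_l}\Big)\le\frac{8\eta}{3\lambda_i}.$$
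Thus $\lambda_i\|\nabla\psi(p)\|^2\ge36\eta$. Lemma 3.4(iii) and (3.4) now give $D\ge\eta/m_i^2$. Calls of the same level are never nested. Therefore all level $i$ calls of the trial together have at most $m_i^2$ rejected subcalls.

Define
$$a_0=1,\qquad a_i=a_{i-1}+2^{13}m_ia_{\pi(i)}.$$
If all rejected calls strictly inside a level $i$ call are deleted with their descendants, at most $a_i$ calls of $\mathsf P_0$ remain. This also holds for an abandoned call, whose unfinished subcall is counted as not rejected. We claim that
$$a_i\le2^ib_i,\qquad\text{where }b_i=\Big(\frac{2M+2}{M-i+1}\Big)^{14}.$$
The numbers $b_i$ increase, and $b_0=2^{14}$. Suppose the claim holds below $i$. Then $a_{\pi(i)}\le2^{\pi(i)-14}b_i$. For $\pi(i)=0$ this follows from $a_0=1$, and otherwise from $M-\pi(i)+1=2(M-i+1)$. Each of the two terms defining $a_i$ is therefore at most $2^{i-1}b_i$, which proves the claim.

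Assign each call of $\mathsf P_0$ to the innermost rejected call containing it, possibly itself, or to the trial if there is none. By (3.4), their total number is at most
$$a_M+\sum_{i=1}^Mm_i^2a_{\pi(i)}\le2^M(1+2M)b_M\le2^M(2M+2)^{15}.\qquad\square$$

**Theorem 3.6.** *Assume (I) and (II), and put $\kappa=\sqrt L\,R/\varepsilon$. Algorithm 3.3 is an averaging method that uses neither $L$ nor $R$. It returns a point $w$ with $r(w)\le\varepsilon$ after at most*
$$1+c\,\kappa\log^{19}(2+\kappa)$$
*evaluations, and it stores $O(\log(2+\kappa))$ vectors of $H$.*

*Proof.* We may assume $r(x_0)>\varepsilon$. Then $\kappa>1$ by (2.2). Put $\ell=\log(2+\kappa)$.

*Step 1: the values of $\lambda$.* In $\mathsf P_0$, the gradient of $\varphi$ has Lipschitz constant at most $L+1/(3\lambda)$. By (2.1) and $\gamma\ge1/L$, both tests are passed whenever $\lambda\le\rho/L$. Thus $\lambda\ge\rho/(2L)$ throughout. By (2.2), the initial value of $\lambda$ is at most $4\rho R^2/r(x_0)^2\le4\rho\kappa^2/L$. Hence $\lambda$ takes $O(\ell)$ values. Fix one of them, and put
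$$\nu=R/\sqrt{\eta\lambda}\le12\kappa/\rho .$$

*Step 2: trials with $M=0$.* Each such trial except the last replaces $\hat y$ by a gradient step that has passed the tests. By (2.2), the successive gaps $\Delta_n=f(\hat y)-f^*$ satisfy
$$\Delta_{n+1}\le\Delta_n-\max\Big\{\eta,\ \frac{\lambda\Delta_n^2}{8R^2}\Big\}.$$
The second term gives $\Delta_n\le8\eta\nu^2/n$. After $\lceil\nu\rceil$ steps the gap is at most $8\eta\nu$, so at most $8\nu$ further steps are possible. There are therefore at most $9\nu+2$ trials with $M=0$.

*Step 3: the other trials.* Suppose that a trial with parameter $M$ is completed, with first output $p$. Its decrease is less than $\eta$, and $\tau_M=\eta$. Lemma 3.4(iii) gives $\lambda_M\|\nabla f(p)\|^2\le16\eta$. Since $r(p)>\varepsilon$, (2.2) yields
$$32\eta<f(p)-f^*\le4\eta\nu2^{-M}.$$
It follows that $2^M<\nu/8$ and
$$f(\hat y)-f^*<\eta+f(p)-f^*\le5\eta\nu2^{-M}.$$
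Every trial with parameter $M+1$ except the last lowers $f(\hat y)$ by at least $\eta$. Hence there are at most $6\nu2^{-M}$ of them.

We conclude that $M=O(\ell)$ throughout, and that each pair $(\lambda,M)$ is used in $O(\kappa2^{-M})$ trials. There are $O(\ell^2)$ pairs. By Lemma 3.5, the algorithm makes $O(\kappa\ell^{17})$ calls of $\mathsf P_0$.

*Step 4: the searches.* Each nested call adds at most two generating points to $K$, so $K$ has at most $2M+1$ of them. All the sets lie in the ball of radius $R$ about $x^*$. In $\mathsf P_0$, therefore,
$$0\le\varphi-f^*\le\tfrac12LR^2+\frac{2R^2}{3\lambda}\le\frac{2LR^2}\rho\quad\text{on }K.$$
Lemma 2.2 applies with $L'=2L/\rho$. Since $L'R^2/\tau_0=2^{12M+7}\kappa^2/\rho^2$, each call of $\mathsf P_0$ uses $O(\ell^2)$ evaluations. The total is $O(\kappa\ell^{19})$. In particular, the algorithm terminates, which happens only through event (a).

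Only the mean and the length of each list are needed. Each of the at most $M+1$ active calls thus stores a bounded number of additional vectors. □

**Corollary 3.7.** *Assume (I) and (II). Set $x^{(0)}=x_0$, and let $x^{(j+1)}$ be the output of Algorithm 3.3 started at $x^{(j)}$ with accuracy $r(x^{(j)})/2$. Keep the sequence constant if it reaches $\Omega$. Then $\{x^{(j)}\}$ converges weakly to a point of $\Omega$. For every $0<\varepsilon<r(x_0)$, it reaches $r\le\varepsilon$ within $O(\kappa\log^{19}(2+\kappa))$ evaluations, where $\kappa=\sqrt LR/\varepsilon$.*

*If, in addition, $d_\Omega(x)\le\mu r(x)$ whenever $\|x-x^*\|\le R$, then*
$$O\Big(\mu\sqrt L\,\log^{19}(2+\mu\sqrt L)\,\big\lceil\log_2(r(x_0)/\varepsilon)\big\rceil\Big)$$
*evaluations suffice. The constant $\mu$ need not be known.*

*Proof.* By Lemma 2.1, the distance from $x^{(j)}$ to each solution is nonincreasing. Also $f(x^{(j)})-f^*\le\sqrt LR\,r(x^{(j)})\to0$, so Lemma 2.3 applies.

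At stage $j$, the parameter in Theorem 3.6 is
$$\frac{2\sqrt L\,d_\Omega(x^{(j)})}{r(x^{(j)})}\le\frac{2\sqrt LR}{r(x^{(j)})}.$$
The left side is at least $2$. The right side at least doubles at each stage, and it is below $2\kappa$ while $r(x^{(j)})>\varepsilon$. Summing gives the first bound. Under the additional assumption, the left side is at most $2\mu\sqrt L$, which gives the second. □

## 4. Worst-case examples

The following bounds hold for every choice of weights, however they are computed. The chain constructions are of the standard kind in [24, 27]. Here $r$ is given by (1.3).

**Proposition 4.1.** *For every $N\ge1$ there is an SFP with $C=H_1$, $\|A\|\le1$ and $R=1$ on which every averaging method has $r\ge1/(2N+2)$ throughout $\operatorname{conv}\{x_0,\dots,x_N\}$.*

*Proof.* Let $d=N+1$, $H_1=H_2=\mathbb R^d$ and $x_0=0$. Put
$$A\xi=\tfrac12(\xi_1,\xi_2-\xi_1,\dots,\xi_d-\xi_{d-1}),\qquad x^*=d^{-1/2}(1,\dots,1),\qquad Q=\{Ax^*\}.$$
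By induction, $x_n$ is supported on the first $n$ coordinates. If $\xi_d=0$, the coordinates of $A\xi-Ax^*$ sum to $-1/(2\sqrt d)$. Hence $r(\xi)\ge1/(2d)$. □

Thus Theorem 3.6 is optimal up to its logarithmic factor.

**Proposition 4.2.** *Let $N\ge1$ and $w_n\in\operatorname{conv}\{x_0,\dots,x_n\}$. In each case below there is a problem with $\|A\|=R=1$ such that $r\ge1/(4\sqrt N)$ throughout $\operatorname{conv}\{x_0,\dots,x_N\}$.*

*(i) The problem is an SFP, and $x_{n+1}$ is a CQ step from $w_n$ with stepsize in $[0,2/\|A\|^2]$.*

*(ii) The problem is an SFP, and $x_{n+1}$ is obtained from $w_n$ by one or two self-adaptive steps for $Q$ alone, with $\rho_n\in(0,2)$, followed by $P_C$.*

*(iii) The problem is (1.1) with $B_1=0$ and $B_2$ maximal monotone, and $x_{n+1}=Tw_n$.*

*Proof.* Put $a=1/(2\sqrt N)$. For (i), take $C=\mathbb R^2$, $Q=\{0\}$, $A=\operatorname{diag}(1,a)$ and $x_0=(0,1)$. For (ii), take $A=I$ on $\mathbb R^2$, two lines $C,Q$ through the origin whose angle has sine $a$, and a unit vector $x_0\in C$. The self-adaptive stepsize then equals $\rho_n$.

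In both cases, an iteration multiplies a point of $\mathbb Rx_0$ by a factor in $[1-2a^2,1]$. Every point of the convex hull is therefore $tx_0$ with $t\ge(1-2a^2)^N\ge1/2$. Its residual is $ta$.

For (iii), let $d$, $x_0$ and $x^*$ be as in Proposition 4.1, and let $A\xi=(\xi,0)\in\mathbb R^{d+1}$. Let $U$ be the forward cyclic shift of $\mathbb R^{d+1}$. The map
$$v\mapsto v-\tfrac12(I-U)(v-Ax^*)$$
is firmly nonexpansive, so it equals $J_\beta^{B_2}$ for a maximal monotone $B_2$ [4]. We have
$$(I-J_\beta^{B_2})A\xi=\tfrac12\big(\xi_1-d^{-1/2},\ \xi_2-\xi_1,\ \dots,\ \xi_d-\xi_{d-1},\ d^{-1/2}-\xi_d\big).$$
The unique solution is $x^*$. Since $A^*$ deletes the last coordinate, $x_n$ is again supported on the first $n$ coordinates. The last entry above gives $r\ge1/(2\sqrt{N+1})$ on the convex hull. □

Case (ii) includes Algorithm 5.1 of [16] with equal initial points. This is why (1.3) places both conditions in the self-adaptive step.

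## 5. Applications

### 5.1. Application to the split minimization problem

Let $B_i=\partial h_i$, where $h_1,h_2$ are proper, convex and lower semicontinuous, and suppose that (1.1) has a solution. The envelopes
$$f_i(v)=\min_u\big\{\beta h_i(u)+\tfrac12\|v-u\|^2\big\}$$
are convex, have the same minimizers as $h_i$, and have nonexpansive gradients $I-J_\beta^{B_i}$ [4].

Put $f=f_1+f_2\circ A$ and $L=1+\|A\|^2$. If $B_1=0$, one may take $L=\|A\|^2$. Then $\nabla f=F$, $f^*=\min f_1+\min f_2$, and $\Omega$ is the solution set of (1.1). The first inequality in (II) follows from the Cauchy–Schwarz inequality. The second follows from $\|\nabla f_i\|^2\le2(f_i-\min f_i)$, which is a consequence of (2.1).

Theorem 3.6 and Corollary 3.7 therefore apply to (1.3). One evaluation uses each resolvent once, one product with each of $A$ and $A^*$, and one value of each $h_i$. The optimal values are not needed.

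### 5.2. Application to the split feasibility problem

For indicator functions,
$$r(x)^2=d_C(x)^2+d_Q(Ax)^2=2f(x).$$
The projections thus supply the function values, and Theorem 3.2 applies as well. Since images under $A$ can be updated by linearity, the line searches of Algorithm 3.1 need only projections. Each cycle uses one product with $A$ and one with $A^*$.

If $C$ and $Q$ are polyhedra in finite dimensions, Hoffman's bound [14] gives $d_\Omega\le\mu r$ for some $\mu$. An example is consistent image recovery with box constraints. Corollary 3.7 then halves the residual in a number of evaluations that is nearly linear in the condition number $\mu\sqrt L$. The standard bound for the unaveraged iteration is quadratic in this number.

### 5.3. Application to Polyak's method

Let $f$ satisfy (I), with $f^*$ known. Take $r^2=2(f-f^*)$ and $\rho=1/2$. Then (II) holds by (2.1), and
$$Tx=x-\frac{f(x)-f^*}{\|\nabla f(x)\|^2}\nabla f(x)$$
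is Polyak's step. Its standard guarantee is an objective error $O(LR^2/N)$ [13]. Algorithm 3.1 gives $O(LR^2/N^{3/2})$ after $N$ cycles with exact line searches. Corollary 3.7 gives $O(LR^2\log^{38}N/N^2)$ after $N\ge2$ evaluations, using only convex combinations of $x_0$ and Polyak steps.

## 6. Conclusions

For solvable split minimization problems, adaptive negative inertia combined with the simultaneous self-adaptive step attains Nesterov's order up to a logarithmic factor. For split feasibility, a polynomial gain is already possible with one inertial term, two correction terms and exact line searches. With classical stepsizes, no averaging gives such a gain.

The constants and the logarithmic exponent in Theorem 3.6 are large and have not been optimized, and we make no claim about the practical speed of Algorithm 3.3. We have not determined whether the logarithmic factor can be removed, or whether the exponent $3/4$ can be improved for recursion (1.2).

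## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Adv. Neural Inf. Process. Syst. 31 (2018).

[2] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization, Math. Program. 213 (2025) 1105-1118.

[3] M. Barré, A. Taylor, A. d'Aspremont, Complexity guarantees for Polyak steps with momentum, Proc. Mach. Learn. Res. 125 (2020) 452-478.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[5] S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn. 8 (2015) 231-357.

[6] S. Bubeck, Y.T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

[7] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441-453.

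[8] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012) 759-775.

[9] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[10] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Problems 21 (2005) 2071-2084.

[11] P.L. Combettes, T. Pennanen, Generalized Mann iterates for constructing fixed points in Hilbert spaces, J. Math. Anal. Appl. 275 (2002) 521-536.

[12] B. Goujaud, A. Taylor, A. Dieuleveut, Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes, arXiv:2210.06367, 2022.

[13] E. Hazan, S. Kakade, Revisiting the Polyak step size, arXiv:1905.00313, 2019.

[14] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263-265.

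[15] C. Izuchukwu, Y. Shehu, J.C. Yao, Convergence results for proximal point algorithm with inertial and correction terms, Appl. Anal. 104 (2025) 1732-1752.

[16] S. Kesornprom, S. Suantai, P. Cholamjiak, A splitting algorithm with inertial and correction terms for solving split variational inclusion problems and its applications, J. Nonlinear Funct. Anal. 2025 (2025) 22.

[17] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139, 2023.

[18] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405-418.

[19] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[20] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506-510.

[21] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092-1125.

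[22] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011) 275-283.

[23] A. Nemirovski, Orth-method for smooth convex optimization (in Russian), Izv. Akad. Nauk SSSR Tekhn. Kibernet. (1982), no. 2.

[24] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[25] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, Optim. Methods Softw. 36 (2021) 773-810.

[26] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591-597.

[27] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. Mach. Learn. Res. 162 (2022) 17420-17457.

[28] G. Pierra, Decomposition through formalization in a product space, Math. Program. 28 (1984) 96-115.

[29] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969) 14-29.

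[30] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130, 2026.
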